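# A Mixing Signal on SO(2)×SO(2) Whose Feedback Particle Filter Gain Grows Like exp(t^{1/3+o(1)})

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the long-time size of the gain in the feedback particle filter (FPF) of Zhang, Taghvaei and Mehta. The main result is an example on $SO(2)\times SO(2)$ with constant coefficients, a trigonometric sensor, and a signal whose law converges weakly to Haar measure. For almost every frequency ratio, small process noise, and a dense set of smooth positive priors, the least energy that an exact gain can spend up to time $t$ is almost surely $\exp(t^{1/3+o(1)})$. For large process noise, the instantaneous energy in the same model is bounded in probability. Among compact connected matrix Lie groups, a mixing constant-coefficient signal with a smooth sensor and a smooth positive prior can have unbounded mean gain energy exactly when the center has dimension at least two.

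## I. Introduction

The feedback particle filter [3] represents a posterior by particles that are steered by a gain times an error. Zhang, Taghvaei and Mehta [1] extended it to matrix Lie groups, for a signal driven by one Wiener process along a fixed direction of the Lie algebra. Their exactness theorem assumes that the gain has finite mean energy, and their Remark 2 leaves the necessary spectral estimates open. The later version [2] assumes a spectral gap on a finite horizon, and notes that a positive density suffices on a compact group.

This paper asks whether such estimates can be uniform in time when the group is compact and the signal mixes. Its contributions are the following, all for smooth sensors and smooth positive priors:

• **A sharp lower bound.** In an explicit model on $SO(2)\times SO(2)$, with almost any frequency ratio and small process noise, the posterior spectral gap is $\exp(-t^{1/3+o(1)})$. For a dense set of priors, every exact gain spends energy at least $\exp(t^{1/3-o(1)})$ by time $t$. The FPF gain attains this exponent.

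• **A phase transition.** In the same model with large process noise, the inverse gap and the gain energy are bounded in probability. This holds although the signal is not hypoelliptic.

• **A classification of groups.** Time-uniform bounds hold for all mixing constant-coefficient signals if and only if the center has dimension at most one. In particular, they hold on $SO(n)$.

In Euclidean space, spectral estimates for the FPF appear in [4], [5] under convexity assumptions. The positive half of the classification adapts the two-sided kernel bounds used for elliptic signals in [6]. The idea of a hidden label that survives observation noise is due to van Handel [7], whose example is a random walk in random scenery. Phase transitions of filters are proved in infinite dimension in [8], and studied by physics methods for sensor arrays in [9]. The works [7]–[9] do not concern the gain.

Several other ideas are borrowed. Incommensurate periods as an error-correcting code come from the grid-cell literature [10], [11]. Hierarchical block decoding is used in [12]. The two phases are analogous to those of the Aubry–André model [13], and the induction over resonant boxes follows the pattern of multiscale analysis [14].

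Sec. II fixes notation and Sec. III formulates the problem. The results are stated in Sec. IV and illustrated in Sec. V. Proofs are collected in the appendix.

## II. Preliminaries

Let $G$ be a compact connected matrix Lie group of dimension $d$, with Lie algebra $\mathcal G$ and a left-invariant metric. Integrals and densities refer to the Haar probability measure. A prior is *regular* if its density is smooth and positive.

For a probability measure $\pi$ and a smooth sensor $h$, put $\hat h=\pi(h)$. The *spectral gap* and the *gain energy* are

$$\lambda(\pi)=\inf_f\frac{\pi(|\nabla f|^2)}{\mathrm{Var}_\pi f},\qquad \mathcal E(\pi)=\sup_f\frac{\pi((h-\hat h)f)^2}{\pi(|\nabla f|^2)},$$

with $f$ smooth and nonconstant. By Cauchy–Schwarz, every vector field $\mathsf K$ satisfying

$$\pi(\mathsf K\cdot f)=\pi((h-\hat h)f)\quad\text{for all }f\in C^\infty(G)\tag{1}$$

has $\pi(|\mathsf K|^2)\ge\mathcal E(\pi)$. Equality holds for the gradient solution of (1), which is the FPF gain. If $\pi$ has density $p$, comparison with Haar measure gives

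$$\mathcal E(\pi)\le\frac{\|h\|_\infty^2}{\lambda(\pi)},\qquad \frac1{\lambda(\pi)}\le C\,\frac{\sup p}{\inf p}.\tag{2}$$

On $\mathbb T^2=\mathbb R^2/\mathbb Z^2\cong SO(2)\times SO(2)$, write $e_j(x)=e^{2\pi i\,j\cdot x}$ and $\hat f(j)=\int f\bar e_j$. For $j\in\mathbb Z^2$, $|j|$ is the maximum norm. The constants $C,c>0$ may change from line to line.

## III. Nonlinear Filtering Problem

### A. Problem statement

The model is that of [1], with constant $V_0,V_1\in\mathcal G$:

$$dX_t=X_tV_0\,dt+X_tV_1\circ dB_t,\qquad dZ_t=h(X_t)\,dt+dW_t.$$

Here $B,W$ are independent scalar Wiener processes, independent of $X_0$. The signal is *mixing* if, from every initial point, the law of $X_t$ converges weakly to Haar measure.

Let $\pi_t$ be the law of $X_t$ given $\mathcal Z_t=\sigma(Z_s:s\le t)$, and let $p_t$ be its density. Write $\lambda_t=\lambda(\pi_t)$ and $\mathcal E_t=\mathcal E(\pi_t)$.

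Comparing the $dZ$ terms in [1, Prop. 1] and in the Kushner–Stratonovich equation shows that every exact admissible input satisfies (1) with $\pi=\pi_t$, for almost every $t$. Thus $\int_0^t\mathcal E_s\,ds$ is a lower bound on the energy of any exact gain, whatever the control function. The problem is to determine its growth.

The law with Haar prior is denoted $\mathsf P^0$. If a prior density lies in $[1/a,a]$, then $\mathsf P/\mathsf P^0\in[1/a,a]$. By Bayes' formula, the two posteriors then agree within a factor $a^2$ and their gaps within a factor $a^4$. Gap estimates therefore need only be proved for the Haar prior.

### B. The unnormalized filter

Let $\mathsf Q$ be the reference measure, under which $B$ and $Z$ are independent Wiener processes. Let $\mathsf E_B$ denote integration over $B$ alone. On a window $[s,s+\ell]$, put $g_r=X_s^{-1}X_r$, $g=g_{s+\ell}$, and

$$\Lambda(x)=\exp\Big(\int_s^{s+\ell}h(xg_r)\,dZ_r-\frac12\int_s^{s+\ell}h(xg_r)^2dr\Big),\qquad Uf(x)=\mathsf E_B[(f\Lambda)(xg^{-1})].$$

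The Kallianpur–Striebel formula reads $p_{s+\ell}=Up_s/\int Up_s$. Define $M=\sup_x|\log\Lambda(x)|$ and $\Xi=\mathsf E_Be^{2M}$.

**Lemma 1.**

(a) For every prior, every $s$ and every $k\ge1$, $\mathsf E\,\Xi^k\le e^{C_k(1+\ell)}$.

(b) For every continuous probability density $f$,
$$\Xi^{-2}\Big(\mathsf E_B\sqrt{f(xg^{-1})}\Big)^2\le \frac{Uf(x)}{\int Uf}\le\Xi^2\sup f.$$

(c) Let $G=\mathbb T^2$ and let the sensor be $\gamma h$, with $h$ a trigonometric polynomial and $0\le\gamma\le1$. Then $\mathsf E_{\mathsf Q}|\Lambda(x+i\xi)|\le e^{C\gamma^2\ell|\xi|^2}$ for $|\xi|\le1$. For $\ell\ge1$, derivatives of order $k$ satisfy $\mathsf E_{\mathsf Q}|\partial^k\Lambda(x)|\le C_k\ell^{k/2}$. These constants do not depend on $V_0,V_1$.

By (a), (b) and (2), for a regular prior all moments of $1/\lambda_t$ and $\mathcal E_t$ are bounded on bounded time intervals. The admissibility condition of [1] therefore holds at every finite time in all the models below.

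## IV. Growth of the Gain

### A. The two-tone model

On $\mathbb T^2$, let $\omega=(1,\alpha)$, $\sigma>0$, and

$$dX_t=\omega\,(dt+\sigma\,dB_t),\qquad h(x)=\cos2\pi x_1+\cos4\pi x_2.\tag{3}$$

The number $\alpha$ is assumed to be of *Roth type*: for each $\tau>1$ there is $c>0$ with $\mathrm{dist}(n\alpha,\mathbb Z)\ge cn^{-\tau}$ for all $n\ge1$. This holds for almost every real number and, by Roth's theorem, for every algebraic irrational. The signal is mixing because $|\mathsf Ee_j(X_t)|\le e^{-2\pi^2\sigma^2(j\cdot\omega)^2t}$.

**Proposition 1.** In model (3) with $\alpha$ of Roth type, for every $\sigma>0$ and every regular prior,
$$\mathsf E[\lambda_t^{-1}+\mathcal E_t]\le\exp(t^{1/3+o(1)}).$$

### B. Small process noise

The main result shows that this exponent is attained.

**Theorem 1.** Let $\alpha$ be of Roth type. There is $\sigma_->0$ such that the following hold in model (3) for $0<\sigma\le\sigma_-$.

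(i) For every regular prior, $\log\log(1/\lambda_t)/\log t\to1/3$ in probability.

(ii) For a set of priors that is $C^\infty$-dense among regular priors,
$$\int_0^t\mathcal E_s\,ds=\exp(t^{1/3+o(1)})\quad\text{almost surely}.$$

*Remark 1.* Informally, the sensor cannot distinguish $x$ from $x+(0,\frac12)$, so the posterior gathers on two thin strips. Miscounting $n$ cycles costs about $e^{-cn}$. It leaves a transverse error of order at least $1/n$, which costs a further $e^{-ct/n^2}$. These balance at $n=t^{1/3}$.

A small gap alone does not force a large gain, because mass might never need to cross between the strips. The proof of (ii) shows that it must. Later observations resolve finer features of the prior, and these change the weights of the strips. ∎

### C. Large process noise

**Theorem 2.** Let $\alpha$ be of Roth type. There is $\sigma_+<\infty$ such that in model (3), for $\sigma\ge\sigma_+$ and every regular prior,
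$$\lim_{a\to\infty}\ \sup_{t\ge0}\mathsf P(\lambda_t^{-1}+\mathcal E_t>a)=0.$$

### D. General compact groups

**Theorem 3.** Let $G$ be a compact connected matrix Lie group.

(i) Suppose its center has dimension at most one. For every mixing signal with constant $V_0,V_1$, every smooth $h$ and every regular prior,
$$\sup_{t\ge0}\mathsf E[\lambda_t^{-k}+\mathcal E_t^k]<\infty\quad\text{for all }k\ge1.$$

(ii) Suppose its center has dimension at least two. There are a mixing signal with constant $V_0,V_1$, a smooth $h$ and a regular prior such that $\int_0^t\mathcal E_s\,ds\ge\exp(t^{1/3-o(1)})$ almost surely.

## V. Examples

### A. FPF on SO(2) and SO(3)

On $SO(2)$, any $V_1\ne0$ gives a mixing signal. On $SO(3)$, any two linearly independent $V_0,V_1$ generate $so(3)$, and the signal is mixing by the argument in Appendix F. In both cases, Theorem 3(i) supplies the estimate sought in [1, Remark 2], uniformly in time, for every smooth sensor and regular prior.

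### B. FPF on SO(2)×SO(2)

In phase coordinates, model (3) with $\alpha=\sqrt2$ is

$$d\theta_1=2\pi(dt+\sigma\,dB_t),\qquad d\theta_2=\sqrt2\,d\theta_1,\qquad h=\cos\theta_1+\cos2\theta_2.$$

It describes two oscillators that share a noisy clock. Either oscillator, observed by itself, has bounded mean gain energy. For the pair, Theorem 2 applies when the clock is poor and Theorem 1 applies when it is accurate.

## VI. Conclusions

Compactness, smoothness and mixing do not suffice to make the admissibility bounds of [1] uniform in time, and no other choice of exact gain removes the obstruction. Three questions remain open: whether the two regimes meet at a single critical $\sigma$, whether Theorem 2 holds in mean, and how the small-noise gain behaves for the Haar prior itself.

## Appendix

### A. Proof of Lemma 1

(a) First let $\ell\le1$. Under $\mathsf Q$ and given $B$, the function $x\mapsto\int h(xg_r)dZ_r$ is a centered Gaussian vector in the Sobolev space $H^d(G)$ of a bi-invariant metric. Its second moment is $\ell\|h\|_{H^d}^2$. Its norm therefore has Gaussian tails uniformly in $B$, and Sobolev embedding gives $\mathsf E_{\mathsf Q}e^{kM}\le C_k$.

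For longer windows, $M$ is at most a sum of $\lceil\ell\rceil$ independent variables of this kind. Jensen's inequality proves (a) under $\mathsf Q$. Under $\mathsf P$, the increments of $Z$ on the window have a density relative to $\mathsf Q$ with second moment at most $e^{\ell\|h\|_\infty^2}$. Apply Cauchy–Schwarz.

(b) Use $\Xi^{-1}\le\int Uf\le\Xi$ and $Uf\le\Xi\sup f$, together with $(\mathsf E_B\sqrt f)^2\le\mathsf E_B[f\Lambda]\,\mathsf E_B[\Lambda^{-1}]$.

(c) At a complex point, $|\Lambda|$ is a mean-one stochastic exponential times $\exp(\frac{\gamma^2}2\int(\mathrm{Im}\,h)^2dr)$, and $|\mathrm{Im}\,h|\le C|\xi|$. Cauchy's estimate at radius of order $\ell^{-1/2}$ bounds the derivatives. ∎

### B. Proof of Proposition 1

We first record an arithmetic fact:

$$\text{any }Q\text{ consecutive multiples of }\alpha\text{ are }Q^{-1+o(1)}\text{-dense modulo }1.\tag{4}$$

Indeed, Dirichlet's theorem gives a reduced fraction $a/b$ with $b\le Q$ and $|b\alpha-a|\le1/Q$. The Roth condition forces $b\ge Q^{1-o(1)}$, and $b$ consecutive multiples are $2/b$-dense.

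Work under $\mathsf P^0$. By Lemma 1(c), $\mathsf E^0|\hat p_t(j)|\le Ct^{5/2}|j|^{-5}$ for $t\geq 1$ and $j\neq0$. Since $|\hat p_t(j)|\le1$, Minkowski's inequality shows that $\sup p_t$ has a polynomially bounded second moment. It remains to bound $\inf p_t$ from below.

Put $\varrho=t^{-1/3}$. By (4), there is $\ell=t^{1/3+o(1)}$ such that every segment $\{x-\omega u:0\le u\le\ell\}$ is $\varrho/2$-dense in $\mathbb T^2$. Let $s=t-\ell$ and

$$\vartheta=\Big|\int_0^se_{(1,0)}(X_r)dW_r\Big|+\Big|\int_0^se_{(0,2)}(X_r)dW_r\Big|.$$

Then $\mathsf E^0e^{a\vartheta}\le Ce^{Ca^2s}$ for $a\ge0$.

Write $\delta_zh=h(\cdot+z)-h$. Translating the signal path by $z$ changes its log-likelihood by

$$\int_0^s\delta_zh(X_r)\,dW_r-\frac12\int_0^s\delta_zh(X_r)^2dr\ \ge\ -C|z|\vartheta-Cs|z|^2.$$

The ratio $p_s(x+z)/p_s(x)$ is the mean of the corresponding likelihood ratio given $\mathcal Z_s$ and $X_s=x$. By Jensen's inequality,

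$$p_s(x+z)\ge p_s(x)\exp\big(-C|z|\,\mathsf E^0[\vartheta\mid\mathcal Z_s,X_s=x]-Cs|z|^2\big).$$

The set $\{p_s\ge\frac12\}$ has posterior mass at least $\frac12$. It thus contains a point where this conditional mean is at most $2\bar\vartheta$, with $\bar\vartheta=\mathsf E^0[\vartheta\mid\mathcal Z_s]$. So $p_s\ge\frac12e^{-C\varrho\bar\vartheta-Ct\varrho^2}$ on some ball of radius $\varrho$.

Over the last window the signal moves by $\omega\Delta$, where $\Delta\sim N(\ell,\sigma^2\ell)$. For every $x$, the point $x-\omega\Delta$ lies in that ball with probability at least $c\varrho e^{-C\ell}$. Lemma 1(b) gives

$$\inf p_t\ge c\varrho^2\,\Xi^{-2}\exp(-C\ell-C\varrho\bar\vartheta-Ct\varrho^2).$$

By Lemma 1(a) and Hölder's inequality, every moment of $1/\inf p_t$ is at most $\exp(t^{1/3+o(1)})$. Now use (2). ∎

### C. Decoders for small process noise

Write $X_t=(S_t,\,y+\alpha S_t)$ modulo $\mathbb Z^2$, where $S_t=S_0+t+\sigma B_t$ is real and $y$ is constant in time. In Appendices C and D, $\|a\|=\mathrm{dist}(a,\frac12\mathbb Z)$. For $L\ge1$, let

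$$\epsilon_L=\tfrac1{10}\min_{0<|n|\le10L}\|n\alpha\|.$$

The Roth condition gives $\epsilon_L\ge L^{-1-o(1)}$, $\epsilon_L\ge cL^{-2}$, and $|j\cdot\omega|\ge c|j|^{-2}$ for $j\ne0$. Constants in this subsection depend only on $\alpha$.

By the definition of $\epsilon_L$, the map

$$(u,w,b)\mapsto(u,\ \alpha u+w+b/2)\in\mathbb T^2$$

is injective on $|u|\le4L$, $|w|\le2\epsilon_L$, $b\in\{0,1\}$. Using a cutoff, choose smooth functions $\chi_L,\psi_L$ on $\mathbb T^2$ such that

$$\chi_L=w,\qquad\psi_L=(-1)^b\qquad\text{for }|u|\le3L,\ |w|\le\tfrac32\epsilon_L.\tag{5}$$

They can be taken bounded by $1$, with $k$-th derivatives $O(\epsilon_L^{-k})$, and with $\psi_L(x+(0,\frac12))=-\psi_L(x)$.

**Definition 1.** A $(T,L)$-*decoder* computes $F\in[0,\frac12)$ and $D\in\mathbb R$ from the observation increments on a block $[t,t+T]$. It *succeeds* if $|D-(S_{t+T}-S_t)|\le L$ and some integer $n$ satisfies

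$$|n-S_t|\le L,\qquad\|F-y-\alpha n\|\le\epsilon_L.$$

This integer is unique and is called the *anchor*. The *failure probability* is the supremum over starting states. ∎

Success depends only on $X_t$ and the noise increments in the block. By the Markov property, the failure bound also holds conditionally on the past.

**Lemma 2.** Let $\sigma\le1$. Suppose a $(T,L)$-decoder has failure probability $p$, where $T\ge\max(L,1/\sigma)$ and $T$ exceeds a constant depending on $\alpha$. Put $\bar p=p+2e^{-T/2}$. The following hold from every starting state, for positive integers $r,m,N$.

(a) If $N\bar p\le1/100$, there are $\mathcal Z_s$-measurable $D_s$ such that, except with probability $2^{-r}$,
$$|D_s-(S_s-S_0)|\le24rT\quad\text{for all }s\in[T,NT].$$

(b) There are a $\mathcal Z_{mT}$-measurable $\tilde F$ and a random integer $n_0$, with $|n_0-S_0|\le T$, such that for all $\epsilon>0$,
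$$\mathsf P(\|\tilde F-y-\alpha n_0\|>\epsilon)\le m\bar p+CT^{22}/(m\epsilon^2).$$

(c) Let $L'=60rT$. If $m\ge T^{23}\epsilon_{L'}^{-2}$ and $rm\bar p\le1/100$, there is an $(rmT,L')$-decoder with failure probability at most $2^{1-r}$.

*Proof.* Run the decoder on the blocks $[iT,(i+1)T]$, obtaining $(F_i,D^{(i)})$. Let $O_i$ be the maximum of $|S_s-S_{iT}|$ on block $i$. Then
$$\mathsf P(O_i>2T+u)\le2e^{-T/2-u}\quad(u\ge0).$$
Call a block *good* if the decoder succeeds and $O_i\le2T$. A block is bad with conditional probability at most $\bar p$. Let $n_i$ be the anchor on a good block, and $\lfloor S_{iT}\rfloor$ otherwise.

Define $J_i$ as the integer $n$ satisfying
$$|n|\le4T,\qquad|n-D^{(i)}|\le3L,\qquad\|F_{i+1}-F_i-n\alpha\|\le2\epsilon_L.$$
There is at most one. Put $J_i=0$ if there is none. If blocks $i$ and $i+1$ are good, then $J_i=n_{i+1}-n_i$. In all cases the error is at most $8T+(O_i-2T)^+$.

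(a) The probability of at least $r$ bad blocks among the first $N$ is at most $(N\bar p)^r\le100^{-r}$. For $Y=\sum_{i<N}(O_i-2T)^+$, independence gives $\mathsf Ee^{Y/2}\le(1+2e^{-T/2})^N\le2$. So, except with probability $2^{-r}$, there are fewer than $r$ bad blocks and $Y\le rT$. On that event,

$$\Big|\sum_{i<l}J_i-(n_l-n_0)\Big|\le17rT\qquad(l<N).\tag{6}$$

Take $D_s=\sum_{i<l}J_i$ with $l=\lfloor s/T\rfloor-1$. Its error is at most $17rT+2T+4T+Y\le24rT$.

(b) Let $w_i=\chi_L(X_{iT}-(0,F_i))$, $f(x)=\mathsf E[w_0\mid X_0=x]$, and $\bar w=\int f$. On a good block, $w_i\equiv y+\alpha n_i-F_i$ modulo $\frac12$. If all $m$ blocks are good, then
$$w_i-w_0\equiv\alpha\sum_{l<i}J_l-F_i+F_0\pmod{\tfrac12},\qquad |w_i-w_0|<\tfrac14.$$
These differences are therefore observable. So there is an estimator that, on this event, equals

$$\tilde F=F_0+\bar w-\frac1m\sum_{i<m}(w_i-w_0)\equiv y+\alpha n_0-\frac1m\sum_{i<m}(w_i-\bar w).$$

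We bound the last average in $L^2$. The terms $w_i-f(X_{iT})$ are bounded martingale differences and contribute at most $2/\sqrt m$.

For the remaining part, $f(x)=\mathsf E_{\mathsf Q}[\chi_L(x-(0,F_0))\Lambda(x)]$. Lemma 1(c) and $\epsilon_L^{-1}\le CT^2$ give $|\hat f(j)|\le CT^{10}|j|^{-5}$. The correlation of $e_j(X_{iT})$ at lag $l$ has modulus $e^{-2\pi^2\sigma^2T(j\cdot\omega)^2l}$. Since $\sigma^2T\ge1/T$,

$$\mathsf E\Big|\frac1m\sum_{i<m}e_j(X_{iT})\Big|^2\le\frac{CT|j|^4}m\qquad(j\ne0).$$

Summing over $j$ by Minkowski's inequality bounds the $L^2$ error by $CT^{11}/\sqrt m$. Apply Chebyshev's inequality.

(c) Divide $N=rm$ blocks into $r$ groups of $m$. Apply (b) to group $a$, with $\epsilon=\epsilon_{L'}/3$, to get $\tilde F_a$. Each estimate misses this accuracy with conditional probability at most $1/100+C/T\le1/16$. So more than half are accurate, except with probability $2^r16^{-r/2}=2^{-r}$.

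Form the candidates $\Phi_a=\tilde F_a-\alpha\sum_{i<am}J_i$. On the event in (a), (6) shows that an accurate candidate is within $\epsilon_{L'}/3$ of $y+\alpha n$, for some integer $n$ with $|n-S_0|\le18rT$.

Call two candidates compatible if their difference is within $2\epsilon_{L'}/3$ of $n\alpha$ for some integer $|n|\le36rT$. Accurate candidates are mutually compatible. Output the first candidate that is compatible with more than half of all candidates, or $0$ if there is none.

On the two events above, the output is compatible with an accurate candidate. It is therefore within $\epsilon_{L'}$ of $y+\alpha n$ for some $|n-S_0|\le54rT$. For the displacement, output $D_{NT}$. ∎

**Lemma 3.** For sufficiently small $\sigma$, put $T_0=\lceil1/\sigma\rceil$ and $T_{k+1}=T_k^{34}$. For every $k$ there is a $(T_k,L_k)$-decoder with $L_k\le T_k$ and failure probability at most $\exp(-T_k^{1/68})$.

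*Proof.* Let $T=T_0$. Except with probability $Ce^{-c\sqrt T}$, we have $\sup_{s\le T}|\sigma B_s|\le T^{-1/4}$, and the $dW$ parts of the two integrals below have modulus at most $T^{3/4}$. The frequencies $\pm1,\pm2\alpha$ are distinct. Hence, for $X_0=(x_1,x_2)$,

$$\frac2T\int_0^Te^{-2\pi is}dZ_s=e^{2\pi ix_1}+O(T^{-1/4}),\qquad \frac2T\int_0^Te^{-4\pi i\alpha s}dZ_s=e^{4\pi ix_2}+O(T^{-1/4}).$$

Their arguments give estimates $\hat x_1\in[0,1)$ and $\hat x_2$ modulo $\frac12$. For large $T$, the choices $F=\hat x_2-\alpha\hat x_1$ and $D=T$ form a $(T,2)$-decoder. Its anchor is the integer nearest to $S_0-\hat x_1$.

For the induction step, apply Lemma 2(c) with $T=T_k$, $r=T$ and $m=T^{32}$. Here $L'=60T^2$ and $\epsilon_{L'}^{-2}\le CT^8$, so the hypotheses hold once $T_0$ is large. The new failure probability is at most $2^{1-T}\le\exp(-T_{k+1}^{1/68})$. ∎

### D. Proof of Theorem 1

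Fix $\sigma$ as in Lemma 3 and $0<\eta<1/100$. Let $t$ be large, and set
$$t_0=t^{1-6\eta},\qquad r=\lceil t^{1/3-3\eta}\rceil.$$

Choose a scale $T=T_k$ in $[(\log t)^{200},(\log t)^{6800}]$. Then $\bar p\le t^{-10}$. Apply Lemma 2(c) with the least permitted $m$, and denote the new tolerance $60rT$ by $L$. We have
$$L,\ \epsilon_L^{-1}\le t^{1/3-3\eta+o(1)},\qquad rmT\le t^{1-9\eta+o(1)}\le t_0.$$
The output $F$ of this decoder, started at time $0$, is thus $\mathcal Z_{t_0}$-measurable.

Let $\Omega$ be the event that this decoder succeeds and that the bound of Lemma 2(a) holds up to time $t$. For every prior, $\mathsf P(\Omega^c)\le3\cdot2^{-r}$. By Doob's inequality, $z_s=\mathsf P(\Omega^c\mid\mathcal Z_s)$ satisfies

$$\sup_sz_s\le t\,2^{-r}\quad\text{except with probability }3/t.\tag{7}$$

*Step 1: a conserved sign.* For $s\in[t_0,t]$, define
$$\beta=\psi_L(X_0-(0,F)),\qquad f_s(x)=\psi_L(x-(0,F)-\omega D_s).$$
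On $\Omega$, let $n$ be the anchor and write $y+\alpha n-F\equiv w+b/2$ modulo $1$, with $|w|\le\epsilon_L$. The argument of $\psi_L$ in $f_s(X_s)$ has coordinates $(u,w,b)$, where $u=S_s-n-D_s$ and $|u|\le2L$. By (5), on $\Omega$,
$$f_s(X_s)=\beta=(-1)^b,\qquad\nabla f_s(X_s)=0.$$
Since $f_s$ is $\mathcal Z_s$-measurable,

$$\pi_s(|\nabla f_s|^2)\le C\epsilon_L^{-2}z_s\le tz_s.\tag{8}$$

Under $\mathsf P^0$ the posterior is invariant under translation by $(0,\frac12)$. Thus $\pi_t(f_t)=0$, while $\pi_t(f_t^2)\ge1-z_t$. By (7) and (8), $\lambda_t\le2t^22^{-r}$ with probability tending to one. Since $\eta$ is arbitrary, this and Proposition 1 prove (i).

*Step 2: changing the mean of the sign costs energy.* For a regular prior and $s\ge t_0$, let $m_s=\mathsf E[\beta\mid\mathcal Z_s]$. The variable $\beta$ is bounded and is determined by the signal and observations up to time $t_0$. The filtering formula of Fujisaki, Kallianpur and Kunita [15] therefore gives

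$$dm_s=c_s\,(dZ_s-\hat h_s\,ds),\qquad c_s=\mathsf E[\beta\,(h(X_s)-\hat h_s)\mid\mathcal Z_s].$$

Replacing $\beta$ by $f_s(X_s)$ changes $c_s$ by at most $8z_s$. The definition of $\mathcal E_s$ and (8) give $|c_s|\le\sqrt{tz_s\mathcal E_s}+8z_s$. On the event in (7),

$$\int_{t_0}^tc_s^2\,ds\le2t^22^{-r}\int_0^t\mathcal E_s\,ds+128\,t^34^{-r}.\tag{9}$$

*Step 3: a frequency that is resolved between $t_0$ and $t$.* Apply (4) to find $k\asymp t^{1/2-2\eta}$ with $k\alpha$ close to $-\alpha/2$ modulo $1$. With $q=2k+1$, this gives a deterministic $j=(j_1,q)$ such that
$$q\text{ is odd},\qquad |j|\asymp q\asymp t^{1/2-2\eta},\qquad|j\cdot\omega|\le q^{-1+o(1)}.$$
Put $\mu_s=\mathsf E^0[\beta e_j(X_0)\mid\mathcal Z_s]$. We claim that

$$\mathsf E^0|\mu_{t_0}|+\mathsf E^0(1-|\mu_t|)\le Ct^{-\eta}.\tag{10}$$

For the first term, use Bayes' formula on $[0,t_0]$, integration by parts in $x_2$, and Lemma 1(c):

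$$\mathsf E^0|\mu_{t_0}|\le\mathsf E_{\mathsf Q}\Big|\int e_j(x)\,\psi_L(x-(0,F))\,\Lambda(x)\,dx\Big|\le\frac{C(\epsilon_L^{-1}+\sqrt{t_0})}q\le Ct^{-\eta}.$$

For the second term, on $\Omega$ we have $X_0=(u,\,F+w+b/2+\alpha u)$ with $|u|\le L$. As $q$ is odd,
$$\beta e_j(X_0)=e^{2\pi iq(F+w)}e^{2\pi iu\,j\cdot\omega}=e^{2\pi iq(F+w)}+O(t^{-1/6}).$$

Apply Lemma 2(b) at scale $T$, with $\lfloor t/T\rfloor$ blocks and $\epsilon=t^{-1/2+\eta}\le\epsilon_L$. Except with probability $t^{-2\eta+o(1)}$,
$$\tilde F-F\equiv(n_0-n)\alpha+\hat w\pmod{\tfrac12},\qquad|\hat w-w|\le\epsilon.$$
Here $|n_0-n|\le2L$ and $|\hat w|\le2\epsilon_L$. Such a representation is unique, so $\hat w$ can be read from $\mathcal Z_t$. Set $\hat w=0$ when no such representation exists.

Since $q\epsilon\le Ct^{-\eta}$, the variable $\beta e_j(X_0)$ is within $Ct^{-\eta}$ in $L^1$ of $e^{2\pi iq(F+\hat w)}$. The latter is $\mathcal Z_t$-measurable and has modulus one. This proves (10).

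*Step 4: choice of the prior.* Let $\nu_0$ be any regular prior density. Draw independent $\zeta_l$ uniformly from the unit disc, and set

$$\nu=\nu_0+\varepsilon\sum_{l:\ l_2>0\text{ odd}}e^{-\log^2|l|}\,\mathrm{Re}(\zeta_le_l).$$

For small fixed $\varepsilon>0$ this is a regular prior. It tends to $\nu_0$ in $C^\infty$ as $\varepsilon\to0$, uniformly in $\zeta$. Probabilities below include the draw of $\zeta$.

The perturbation is odd under translation by $(0,\frac12)$, and $h$ is even. So the law of $Z$ is the same as under $\nu_0$, and $Z$ is independent of $\zeta$. Also,
$$m_s=\frac{\mathsf E^0[\beta\nu(X_0)\mid\mathcal Z_s]}{d_s},\qquad d_s=\mathsf E^0[\nu_0(X_0)\mid\mathcal Z_s]\in[\min\nu_0,\max\nu_0].$$
Hence $m_t-m_{t_0}$ equals
$$\varepsilon e^{-\log^2|j|}\,\mathrm{Re}\Big[\zeta_j\Big(\frac{\mu_t}{d_t}-\frac{\mu_{t_0}}{d_{t_0}}\Big)\Big]$$
plus terms that do not involve $\zeta_j$.

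By (10), the coefficient in parentheses has modulus at least a positive constant, except with probability $Ct^{-\eta}$. Condition on $Z$ and on the other $\zeta_l$. Since $|j|\le t$,
$$\mathsf P\big(|m_t-m_{t_0}|\le e^{-2\log^2t}\big)\le Ct^{-\eta}.$$

A continuous martingale has an increment larger than $a$ together with quadratic variation at most $v$ with probability at most $v/a^2$. Therefore $\int_{t_0}^tc_s^2ds\ge e^{-5\log^2t}$, except with probability $Ct^{-\eta}$. With (7) and (9), this gives

$$\mathsf P\Big(\int_0^t\mathcal E_s\,ds<2^{r/2}\Big)\le Ct^{-\eta}.$$

Apply Borel–Cantelli along $t=2^k$, for every rational $\eta$, and use monotonicity of the integral. By Fubini's theorem, the lower bound in (ii) holds almost surely for almost every $\zeta$. The upper bound follows from Proposition 1, Markov's inequality and Borel–Cantelli along the same times. ∎

### E. Proof of Theorem 2

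Rescale time by $\sigma^2$. The clock increment $\Delta$ over a window of length $\ell$ then has variance $\ell$, and the sensor becomes $\gamma h$ with $\gamma=1/\sigma$. In Steps 1–4, expectations are under $\mathsf Q$, so operators on disjoint windows are independent.

For $\kappa\in\mathbb R$, define
$$U_\ell^\kappa f(x)=\mathsf E_B[e^{-2\pi i\kappa\Delta}(f\Lambda)(x-\omega\Delta)].$$
These operators compose over adjacent windows. Their Fourier matrices are
$$U_\ell^\kappa(j,l)=\mathsf E_B\big[e^{-2\pi i(\kappa+j\cdot\omega)\Delta}\,\hat\Lambda(j-l)\big].$$
Shifting both indices by $v\in\mathbb Z^2$ is thus the same as shifting $\kappa$ by $v\cdot\omega$. For small $\gamma$, Lemma 1(c) and a contour shift give

$$\mathsf E|U_\ell^\kappa(j,l)|\le\min(1,e^{\ell-|j-l|}).\tag{11}$$

The scales are now chosen afresh. Take a large integer $T_0$, and for $k\ge1$ set
$$T_k=T_{k-1}^{125},\qquad R_k=T_{k-1}^3,\qquad\rho_k=R_k^{-13},\qquad\delta_k=e^{-\sqrt{T_{k-1}}}.$$
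A *resonant box* of level $k$ is $v+[-R_k,R_k]^2$, where $|\kappa+v\cdot\omega|\le\rho_k$. The Roth condition gives

$$|v\cdot\omega|\ge4\rho_k\quad\text{for }0<|v|\le2R_k^6.\tag{12}$$

In particular, the boxes of one level are disjoint. We prove the following by induction.

**(H$_k$)** For every $\kappa$, $\mathsf E|U^\kappa_{T_k}(j,l)|\le\delta_k$ unless $j,l$ lie in the same resonant box of level $k$.

At $\gamma=0$ the matrix is diagonal, with entries of modulus $e^{-2\pi^2(\kappa+j\cdot\omega)^2T_1}$. These are at most $\delta_1/2$ away from the centers of the boxes. The sensor changes each entry by at most $(e^{4\gamma^2T_1}-1)^{1/2}$ in mean. So (H$_1$) holds for small $\gamma$, chosen after $T_0$.

Assume (H$_k$). Drop the index $k$ and use primes for level $k+1$. Call a quantity *negligible* if its mean modulus is at most $Ce^{-T^c}$, with $C,c$ independent of $k,\kappa,\gamma,T_0$. Multiplication by a fixed power of $T$ preserves this property.

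*Step 1: expansion.* On block $i$ of length $T$, write $U_i=A_i+E_i$, where $A_i$ keeps the entries whose two indices lie in one resonant box. The norm
$$\|A\|_w=\sup_l\sum_je^{|j-l|/T}\,\mathsf E|A(j,l)|$$
is submultiplicative for independent matrices. By (H$_k$) and (11), $\|E_i\|_w$ is negligible.

For $n\le T^{124}$, use
$$U_n\cdots U_1-A_n\cdots A_1=\sum_{i\le n}U_n\cdots U_{i+1}E_iA_{i-1}\cdots A_1.$$
The entries of $U_n\cdots U_{i+1}$ have mean modulus at most $1$. If all shorter products of the $A_i$ have norm at most $T$, every entry of the difference has mean modulus at most $nT\|E_1\|_w$. The entries of $A_n\cdots A_1$ then have mean modulus at most $2$, so its norm is at most $CR^2\le T$. By induction on $n$,

$$U_n\cdots U_1-A_n\cdots A_1\text{ has negligible entries},\qquad\|A_n\cdots A_1\|_w\le T.\tag{13}$$

Expand $U_n\cdots U_1$ into words in $A$ and $E$. The words with $s$ letters $E$ have total norm at most $n^sT^{s+1}\|E_1\|_w^s\le T2^{-s}$. Hence

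$$\|U_n\cdots U_1\|_w\le2T.\tag{14}$$

*Step 2: decay in the boxes that stop being resonant.* Call a resonant box *deep* if its center is also resonant at the next level, and *shallow* otherwise. Shift a shallow box to the origin, so that $\rho'<|\kappa|\le\rho$.

For any $|\kappa|\le2\rho$, let $P_n^\kappa$ be the product of $n$ successive matrices $U_i$, each truncated to $[-R,R]^2$. Put
$$\theta_n(\kappa)=\sup_{\|f\|_1=1}\mathsf E\|P_n^\kappa f\|_1.$$
This is submultiplicative in $n$. It lies between the maximum and the sum of the mean moduli of the entries.

Let $N=R^6$. By (12), no resonant box with nonzero center meets $[-N,N]^2$. If $\rho<|\kappa|\le2\rho$, no resonant box meets it at all, and $\theta_1(\kappa)$ is negligible. In either case, (13) shows that $U^\kappa_{nT}-P_n^\kappa$ has negligible entries on $[-N,N]^2$.

Let $\mathcal F$ be convolution with the product Fejér kernel of order $N$. Its multipliers are $1+O(R/N)$ on $[-R,R]^2$. Let $K^\kappa(x,z)$ be the kernel of $\mathcal FU^\kappa_{nT}\mathcal F$. In the norm used for $\theta_n$, this operator has size
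$$b_n(\kappa)=\sup_z\mathsf E\int|K^\kappa(x,z)|\,dx.$$
Summing the entrywise errors shows that $|b_n(\kappa)-\theta_n(\kappa)|$ is at most $CR^5/N$ plus a negligible term, and so at most $0.01$.

The Fejér kernel is nonnegative. So $\kappa\mapsto K^\kappa(x,z)$ is the Fourier transform of a positive measure in $\Delta$. Cauchy–Schwarz and $2\cos^2u=1+\cos2u$ give
$$|K^\kappa|^2\le\tfrac12K^0\,(K^0+|K^{2\kappa}|).$$
Since $\mathsf E\int K^0dx=1$, it follows that $b_n(\kappa)^2\le\frac12(1+b_n(2\kappa))$. For $|\kappa|\le\rho$ we conclude that

$$\theta_n(2\kappa)\le\tfrac12\ \Longrightarrow\ \theta_n(\kappa)\le0.9\ \Longrightarrow\ \theta_{8n}(\kappa)\le\tfrac12.$$

For a shallow box, choose $i$ with $\rho<2^i|\kappa|\le2\rho$. Iterating gives $\theta_{8^i}(\kappa)\le\frac12$, where $8^i\le(\rho')^{-3}=T^{117}$. For $T^{118}\le n\le T^{124}$, submultiplicativity gives $\theta_n(\kappa)\le CR^42^{-T}$. For these $n$,

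$$\|\text{shallow part of }A_n\cdots A_1\|_w\le CR^62^{-T}\le T2^{-T}.\tag{15}$$

*Step 3: proof of (H$_{k+1}$).* Take $n=T^{124}$, and suppose $j,l$ lie in no common box of the next level. If $|j-l|>R'/2$, then (14) suffices. Otherwise $l$ is at distance at least $R'/2-R\ge T^2$ from every deep box.

Words with at least $T$ letters $E$ contribute at most $2T2^{-T}$. Every other word contains a run of at least $T^{118}$ letters $A$. Split its first maximal such run into shallow and deep parts. By (15), the shallow parts contribute at most $2T2^{-T}$ in total.

For a deep part to contribute, the preceding factors must carry the index $l$ into a deep box. The weight in $\|\cdot\|_w$ then supplies a factor $e^{-T}$, so these terms total at most $2Te^{-T}$. The whole entry is at most $6T2^{-T}\le\delta'$ in mean.

*Step 4: the central block has nearly rank one.* Let $\kappa=0$, and let $\Gamma_k$ be $U^0_{T_k}$ truncated to $[-R_k,R_k]^2$. Write $s_1\ge s_2$ for the two largest singular values. We show that $s_2(\Gamma_k)$ is negligible and that $\mathsf E\sqrt{s_1s_2}\,(\Gamma_k)\le\frac12$.

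Both hold for $k=1$, because each entry of $\Gamma_1$ is within $\delta_1$ in mean of the projection onto constants.

For the induction step, (12) at level $k+1$ shows that every noncentral level-$k$ box meeting $[-R',R']^2$ is shallow. By (13) and (15), $\Gamma_{k+1}$ differs negligibly from a product of $n=T^{124}$ independent copies of $\Gamma_k$. The quantity $s_1s_2$ is submultiplicative, and $s_2\le\sqrt{s_1s_2}$. So $\mathsf Es_2(\Gamma_{k+1})$ is at most $2^{-n}$ plus a negligible term. Since $\mathsf Es_1(\Gamma_{k+1})\le(2R'+1)^4$, Cauchy–Schwarz closes the induction.

*Step 5: uniform smoothness.* Let $u=U_n\cdots U_11$ and $\tilde u=U_n1$, with $n=T^{124}$. Let $\Gamma$ be the central block of $U_n$. By (13) and (14), up to errors negligible in $L^1$, we have $u=\Gamma v$ and $\tilde u=\Gamma1$. Here $v$ is independent of $\Gamma$, and $\mathsf E_{\mathsf Q}\|v\|_2\le T$.

By Step 4, $u$ and $\tilde u$ are multiples of one singular vector of $\Gamma$, up to errors $\xi,\tilde\xi$ that are negligible in $L^1$. Therefore
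$$\Big\|\frac u{\int u}-\frac{\tilde u}{\int\tilde u}\Big\|_1\le\frac{4\|\xi\|_1}{\int u}+\frac{4\|\tilde\xi\|_1}{\int\tilde u}.$$
Indeed, this is trivial if either relative error exceeds $\frac12$. Otherwise compare both densities with the singular vector normalized to have integral one.

Now $\int u$ and $\int\tilde u$ are the densities of $\mathsf P^0$ relative to $\mathsf Q$ for the observations on the respective windows. So the right side has negligible mean under $\mathsf P^0$.

Put $a_t(j)=\mathsf E^0|\hat p_t(j)|=\mathsf E_{\mathsf Q}|U_t^0(j,0)|$. By stationarity and Jensen's inequality, it is nondecreasing in $t$. We have shown that
$$a_{T_{k+1}}(j)\le a_{T_k}(j)+Ce^{-T_k^c}.$$
Also, (H$_k$) gives $a_{T_k}(j)\le\delta_k$ for $|j|>R_k$. Summing from the level with $R_k<|j|\le R_{k+1}$ gives $\sup_ta_t(j)\le Ce^{-|j|^c}$. Hence $\sup_t\mathsf E^0\|p_t\|_{C^1}<\infty$.

*Step 6: uniform positivity.* The probability densities with Lipschitz constant at most $a$ form a compact set in $C(\mathbb T^2)$. On a unit window, $\mathsf E_B\sqrt{f(x-\omega\Delta)}$ is continuous in $(f,x)$. It is positive because every line in direction $\omega$ is dense. It therefore has a positive minimum over these $f$ and all $x$.

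For $t\ge1$, apply Lemma 1(a),(b) with $f=p_{t-1}$. For $t\le1$, apply it with $f=1$. This shows that $1/\inf p_t$ is bounded in probability, uniformly in $t$. Conclude by (2) and the comparison of priors in Sec. III-A. ∎

### F. Proof of Theorem 3

(i) Let $g_t$ be the signal started at the identity. Let $\mathcal H$ be the Lie algebra generated by $\mathrm{ad}_{V_0}^kV_1$, $k\ge0$, and let $H$ be its connected subgroup. The process $g_te^{-tV_0}$ is driven by $\mathrm{Ad}(e^{tV_0})V_1\in\mathcal H$, so it stays in $\bar H$. Every weak limit of the laws of $g_t$ is thus carried by a coset of $\bar H$. Mixing forces $\bar H=G$.

It follows that $\mathcal H$ is an ideal. Its orthogonal complement, for an $\mathrm{Ad}$-invariant inner product, commutes with $H$ and hence is central. So $\mathcal H\supset[\mathcal G,\mathcal G]$. Since the center has dimension at most one, $\mathcal H$ is either $\mathcal G$ or $[\mathcal G,\mathcal G]$. The commutator subgroup is closed and $H$ is dense, so $\mathcal H=\mathcal G$ in both cases.

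This is the parabolic Hörmander condition. Thus $g_t$ has a smooth density $k_t$ for $t>0$. By mixing and equicontinuity, $k_{t+1}(x)=\mathsf Ek_1(g_t^{-1}x)\to1$ uniformly. Fix $T$ with $\frac12\le k_T\le2$.

Split $[t-2T,t]$ into two halves, with variables $M_1,M_2$ and $\Xi_1,\Xi_2$ as in Sec. III-B. On the whole window, $\Lambda^{\pm1}\le\frac12(e^{2M_1}+e^{2M_2})$. In each term, integrate first over the signal increment of the other half. For $f\ge0$ and every $x$, this gives
$$\mathsf E_B[\Lambda(x)^{\pm1}f(xg)]\le(\Xi_1+\Xi_2)\int f.$$
Since $\mathsf E_Bf(xg)\ge\frac12\int f$, Cauchy–Schwarz also gives
$$\mathsf E_B[\Lambda(x)f(xg)]\ge\frac{\int f}{4(\Xi_1+\Xi_2)}.$$
Integrating against $\pi_{t-2T}(dx)$ shows that $\sup p_t/\inf p_t\le4(\Xi_1+\Xi_2)^2$. Lemma 1(a) and (2) finish the proof for $t\ge2T$. Bounded times were treated in Sec. III-B.

(ii) The quotient $G/[G,G]$ is a torus whose dimension is that of the center. Let $\varphi:G\to\mathbb T^2$ be the projection onto its first two coordinates. Choose a central $Y\in\mathcal G$ whose image in the quotient has rationally independent coordinates, beginning with $(1,\sqrt2)$.

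Every real semisimple Lie algebra is generated by two elements [16]. Choose generators $Y_0,Y_1$ of $[\mathcal G,\mathcal G]$, both zero if $G$ is abelian. With $0<\sigma\le\sigma_-$, set
$$V_0=Y_0+Y,\qquad V_1=Y_1+\sigma Y.$$

To check mixing, let $\rho$ be an irreducible unitary representation. Then
$$\mathsf E\rho(g_t)=\exp t\big(\rho(V_0)+\tfrac12\rho(V_1)^2\big).$$
Suppose the generator has an eigenvector $v$ whose eigenvalue has nonnegative real part. Taking the inner product with $v$ shows that $\rho(V_1)v=0$, so $v$ is also an eigenvector of $\rho(V_0)$.

The center acts by scalars. Thus $v$ is an eigenvector of $\rho(Y_0)$ and $\rho(Y_1)$, and hence of all of $\rho(\mathcal G)$. So $\rho$ is a character with $\rho(Y)=0$, which is trivial by rational independence. The Peter–Weyl theorem now shows that the signal is mixing.

Finally, $\varphi(X_t)$ is model (3). Pull back through $\varphi$ its sensor and a prior from Theorem 1(ii). The posterior on $G$ projects to the posterior on $\mathbb T^2$, and $|\nabla(f\circ\varphi)|\le C\,|\nabla f|\circ\varphi$. The gain energy on $G$ is therefore at least a constant times that on $\mathbb T^2$. ∎
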